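\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\kl}[2]{\mathrm{KL}\left(#1\|#2\right)}

\title{A Short Proof of the PAC-Bayes Lower Bound for Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Livni and Moran ('20) proved that PAC-Bayes bounds cannot certify the
learnability of thresholds: for every algorithm there is a realizable
distribution on which, with constant probability, the posterior is inaccurate or
far from the prior, however the prior is chosen.

We give a short and self-contained proof of their theorem in its full
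quantitative form. The main observation is that averaging two posteriors that
disagree on some point brings them closer to any prior, by a definite amount.
Repeated averaging shows that few samples can have a posterior that is both
accurate and close to the prior, and a union bound finishes the argument. The
only result we quote is Pinsker's inequality. The proof gives explicit constants
and removes a logarithmic factor from the original bound.
\end{abstract}

\section{Introduction}

A PAC-Bayes bound \cite{mcallester} controls the generalization error of a
randomized classifier, the \emph{posterior}, by its KL divergence from a
\emph{prior}. The prior must be independent of the sample, but it may depend on
the data distribution. Given this freedom, one might expect every learnable class
to have a learner with a good PAC-Bayes bound.

Livni and Moran \cite{LM} showed that this already fails for thresholds on the
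line. Their theorem applies to all algorithms, including improper ones. An
earlier lower bound on mutual information, due to Bassily et al.\ \cite{BMNSY},
covered proper and consistent learners. The theorem has since been used to show
that KL-stable learning requires finite Littlestone dimension \cite{zoo}, and it
has motivated conditional variants of the framework \cite{GSZ}.

The proof in \cite{LM}, which is the only one we know of, builds on the lower
bound of Alon et al.\ \cite{ALMM} for private learning. It applies Ramsey's
theorem to make the learner regular, and finds a sample point at which the
predictions jump. It then recovers this point by a noisy binary search on many
independent draws from the posterior, and transfers the resulting divergence
bound to a random sample by conditioning and resampling.

In this note we keep the idea of looking for a jump, and show that there is no
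need to recover the point. The convexity of the KL divergence directly bounds the
\emph{number} of places at which a posterior close to the prior can jump. As a
result, the probabilistic part of the proof reduces to counting.

\section{Preliminaries}

\subsection{Problem Setup}

The domain is $[n]=\{1,\ldots,n\}$, and a hypothesis is any function
$h:[n]\to\{\pm1\}$. A distribution $D$ over $[n]\times\{\pm1\}$ is
\emph{realizable} (by thresholds) if for some $\theta$, almost surely $y=-1$
exactly when $x\le\theta$. Priors and posteriors are distributions over
hypotheses. For a posterior $Q$ we write
\[
Q[x]=\Pr_{h\sim Q}[h(x)=+1],\qquad
\Loss_D(Q)=\Pr_{h\sim Q,\ (x,y)\sim D}[h(x)\neq y].
\]
A learning algorithm is an arbitrary map from samples
$S=\langle(x_1,y_1),\ldots,(x_m,y_m)\rangle$ to posteriors $Q_S$. If the points
$x_j$ are distinct, the \emph{type} of $S$ consists of its label vector and the
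relative order of $x_1,\ldots,x_m$. There are $m!\,2^m$ types.

Throughout, $\log$ has base $2$, and $\log^{(m)}$ is its $m$-fold iterate.

\subsection{PAC-Bayes Bounds}

Let $\kl{Q}{P}=\sum_h Q(h)\ln\frac{Q(h)}{P(h)}\in[0,\infty]$, and let $\Loss_S$
denote the empirical loss. We recall the following bound only as motivation.

\begin{theorem}[McAllester \cite{mcallester}]
Fix a distribution $D$, a prior $P$ and $\delta\in(0,1)$. With probability at
least $1-\delta$ over $S\sim D^m$, all posteriors $Q$ satisfy
\[
\Loss_D(Q)\le\Loss_S(Q)+O\left(\sqrt{\frac{\kl{Q}{P}+\ln(m/\delta)}{m}}\right).
\]
\end{theorem}

What we do use is Pinsker's inequality: $\kl{Q}{Q'}\ge2\,(Q(E)-Q'(E))^2$ for all
distributions $Q,Q'$ and every event $E$.

\section{Main Result}

As in \cite{LM}, let
\[
\Phi=\Phi(m,\gamma,n)=\frac{\log^{(m)}(n)}{(10m/\gamma)^{3m}}.
\]

\begin{theorem}[Main Result]\label{thm:main}
Let $m,n>1$ be integers and $\gamma\in(0,1)$, and suppose that $\Phi\ge4$. For
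every learning algorithm on samples of size $m$ over $[n]$ there is a realizable
distribution $D$ with the following property. For every prior $P$, with
probability at least $1/16$ over $S\sim D^m$,
\[
\kl{Q_S}{P}\ge\frac{\gamma^2}{13m^2}\log\Phi
\qquad\text{or}\qquad
\Loss_D(Q_S)>\frac12-\gamma .
\]
\end{theorem}

Theorem~2 of \cite{LM} has the same quantifiers and the same probability, with
the weaker alternatives
\[
\kl{Q_S}{P}=\tilde\Omega\Bigl(\frac{\gamma^2}{m^2}\log\frac{\Phi}{m}\Bigr)
\qquad\text{or}\qquad
\Loss_D(Q_S)>\frac12-\gamma-\frac m\Phi .
\]
When $0<\Phi<4$, the second of these holds trivially, because its right-hand side
is negative. So Theorem~\ref{thm:main} implies that theorem in its entire range.
It also gives the qualitative statement.

\begin{corollary}[\cite{LM}]\label{cor:main}
For every learning algorithm on samples of size $m>1$ over $\N$ and every $K>0$,
there is a realizable $D$ such that for every prior $P$, with probability at
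least $1/16$, either $\kl{Q_S}{P}>K$ or $\Loss_D(Q_S)>1/4$.
\end{corollary}

To see this, take $\gamma=1/4$ and $n$ large, and note that restricting
hypotheses to $[n]$ cannot increase the divergence.

\section{Technical Overview}

Consider first a learner for which $Q_S[x]$ depends only on the type of $S$ and
on the position of $x$ among the sample points. Its prediction is constant on
each of the $m+1$ gaps left by the sample. If these constants are all close, the
learner is no better than a coin on a balanced distribution. Otherwise, the
prediction jumps by some $\delta\approx\gamma/m$ at a sample point. Move this
point while keeping the others fixed. The jump moves with it, and we obtain a
sequence of posteriors that we call a staircase. We show that a staircase within
divergence $K$ of a prior has length $2^{O(K/\delta^2)}$. So if $D$ is uniform on
a much larger set, a random sample is unlikely to have both a jump and a small
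divergence.

\paragraph{Technical Comparison with Earlier Work.}
Making the learner homogeneous, and then moving a point at which it jumps, are
ideas from \cite{ALMM,LM}. Our proof differs from that of \cite{LM} in three
ways.
\begin{itemize}
\item[(i)] The Sensitivity Lemma of \cite{LM} is proved using product measures,
empirical rounding, binary search, Chernoff bounds and data processing. We
replace it by a one-paragraph induction (Lemma~\ref{lem:avg}). For private
learning, Dharangutte and Sanyal \cite{DS} recently removed the binary search of
\cite{ALMM} by other means, using Hilbert's inequality.

\item[(ii)] We apply our lemma only to the posteriors that are close to the
prior, and so obtain a bound on their number. Hence we need no resampling of a
sensitive point inside a random interval, and no estimate for the length of that
interval.

\item[(iii)] In place of Ramsey's theorem we use only the greedy step of its
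proof (Lemma~\ref{lem:greedy}), whose cost is logarithmic in the number of
colors. This is what yields the stated denominator of
$\Phi$.\footnote{In the proof of \cite[Lemma~1]{LM}, a color lists one vector for
each type, and the number of colors is bounded by the number of vectors
\emph{times} the number of types. It seems to us that the number of types belongs
in the exponent. This is immaterial for fixed $m,\gamma$ and $n\to\infty$, but it
would enlarge the denominator of $\Phi$. Our proof uses the larger count and
still obtains $\Phi$ as stated.}
\end{itemize}

\subsection{Proof Sketch and Key Definitions}

\paragraph{Homogeneity.}
The first lemma is the classical argument of Erd\H{o}s and Rado \cite{ER},
stopped before its last use of the pigeonhole principle.

\begin{lemma}[Greedy Lemma]\label{lem:greedy}
Let $m\ge1$, $N\ge3$ and $q\ge2$ be integers with $\log^{(m)}(n)\ge4N\log q$. For
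every coloring of the $(m+1)$-subsets of $[n]$ with $q$ colors there is a set
$X\subseteq[n]$ of size $N$ such that the color of an $(m+1)$-subset of $X$
depends only on its smallest element.
\end{lemma}

We use it to make the rounded predictions of an arbitrary learner constant on
every gap except the leftmost one. On that gap they may drift, so we record the
distance over which a jump takes place. The hard distribution will be uniform on
a window inside $X$. With constant probability, this distance will be either much
smaller than the window, so that the sketch above applies, or larger than the
window, so that the jump is of no use to the learner.

\paragraph{Staircases.}
The second lemma contains all the information theory that we need.

\begin{definition}[Staircase]
Posteriors $Q_1,\ldots,Q_M$ form a \emph{$\delta$-staircase} if for every
$1\le c<M$ there is a point $z_c$ such that $Q_i[z_c]\ge Q_j[z_c]+\delta$
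whenever $i\le c<j$.
\end{definition}

\begin{lemma}[Averaging Lemma]\label{lem:avg}
Let $\delta>0$, and let $Q_1,\ldots,Q_{2^b}$ form a $\delta$-staircase. Then
every prior $P$ satisfies $\max_i\kl{Q_i}{P}\ge b\delta^2/2$.
\end{lemma}

The reason is that averaging neighbors in pairs gives a staircase of half the
length, and lowers the maximal divergence by at least $\delta^2/2$. This is the
analogue for the KL divergence of a familiar argument in Banach space theory,
which shows that a uniformly convex ball contains no deep separated dyadic tree
(see James \cite{James}).

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Assume $\gamma\le1/2$, since otherwise the second alternative always holds. Set
\[
L=\lceil m/\gamma\rceil,\qquad b=\lfloor\tfrac12\log\Phi\rfloor,\qquad
k=48m^2L2^b,\qquad N=3k^2,\qquad K=\frac{b}{2L^2}.
\]
Then $2m\le L\le\frac{5m}{4\gamma}$ and $b\ge\frac14\log\Phi$, and so
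$K\ge\frac{\gamma^2}{13m^2}\log\Phi$. Define the \emph{level} of a point $x$
under a sample $S$ by
\[
\lambda_S(x)=\max\{1,\lceil L\cdot Q_S[x]\rceil\}\in[L].
\]

\paragraph{A Coloring.}
An $(m+1)$-subset of $[n]$ can be split into a test point $x$ and a sample $S$ in
$(m+1)!\,2^m$ ways, indexed by the rank of $x$ and the type of $S$. Color the
subset by the list of all the resulting levels $\lambda_S(x)$. The number $q$ of
possible colors satisfies
$\log q=(m+1)!\,2^m\log L\le2(2m)^m\cdot L/2\le L^{m+1}$. Also,
$4N=(24m)^3\cdot2mL^24^b\le(24m)^3L^3\Phi$. Since $24m\le8^m$ and $m+4\le3m$,
\[
4N\log q\le(24m)^3L^{m+4}\,\Phi\le(8L)^{3m}\,\Phi\le\log^{(m)}(n).
\]
So Lemma~\ref{lem:greedy} provides a set $X$ of $N$ points. From now on we work
inside $X$, and rename its points $1,\ldots,N$ in increasing order.

Call a sample over $[N-1]$ \emph{spread} if $|x_j-x_{j'}|\ge2$ for all
$j\ne j'$. Its points $s_1<\cdots<s_m$ cut the rest of $[N]$ into \emph{gaps}
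$G_0,\ldots,G_m$, listed from left to right, of which only $G_0$ can be empty.
By the choice of $X$,
\begin{equation}\label{eq:H}
\text{for $x\in G_i$, the level $\lambda_S(x)$ is determined by the type of $S$,
by $i$, and by $\min\{x,s_1\}$.}
\end{equation}
In particular, for $i\ge1$ the level has a constant value $p_i$ on $G_i$.

\paragraph{Jumps.}
A \emph{jump} of a spread sample $S$ is a pair $(x,s_i)$ with $x\in G_{i-1}$ and
$|p_i-\lambda_S(x)|\ge2$. Its \emph{length} is $s_i-x$. Let $\ell(S)$ be the
smallest length of a jump, or $\infty$ if there is none. Observe that
\begin{equation}\label{eq:ell}
\text{$\ell(S)$ is determined by the type of $S$ and by $s_1$.}
\end{equation}
Indeed, by \eqref{eq:H} these data determine $p_1,\ldots,p_m$ and the levels on
$G_0$, and hence the jumps at $s_1$. For $i\ge2$ there is a jump at $s_i$ exactly
when $|p_i-p_{i-1}|\ge2$, and in that case $\ell(S)=1$.

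\paragraph{Windows.}
A \emph{window} is an interval $W=\{a+1,\ldots,a+w\}$ with $0\le a<2k^2$ and
width $w\in\{k,k^2\}$. There are $4k^2$ windows, all contained in $[N-1]$. Let
$D_W$ be the realizable distribution that is uniform on $W$, with label $-1$ on
the left half and $+1$ on the right half. The following claims deal with long,
short and intermediate jumps, respectively.

\begin{claim}\label{cl:long}
If $S$ is a spread sample from a window $W$ and $\ell(S)>w$, then
$\Loss_{D_W}(Q_S)>\frac12-\gamma$.
\end{claim}

\begin{claim}\label{cl:short}
For every window $W$ and prior $P$, the probability that $S\sim D_W^m$ is spread,
$\ell(S)\le w/k$, and $\kl{Q_S}{P}<K$ is at most $1/8$.
\end{claim}

\begin{claim}\label{cl:mid}
There is a window $W$ such that, with probability at least $3/16$, a sample
$S\sim D_W^m$ is spread and $\ell(S)\notin(w/k,w]$.
\end{claim}

Let $D=D_W$ for the window of Claim~\ref{cl:mid}, and let $P$ be any prior. With
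probability at least $\frac3{16}-\frac18=\frac1{16}$, the event of
Claim~\ref{cl:mid} occurs and that of Claim~\ref{cl:short} does not. In this case
either $\kl{Q_S}{P}\ge K$, or $\ell(S)>w$ and Claim~\ref{cl:long} gives
$\Loss_D(Q_S)>\frac12-\gamma$. \qed

\subsubsection{Proof of Claim~\ref{cl:long}}

Since $\ell(S)>w$, consecutive $p_i$'s differ by at most $1$, and every level on
$G_0\cap W$ is within $1$ of $p_1$. So the levels of any two non-sample points of
$W$ differ by at most $m$, and their values of $Q_S[\cdot]$ differ by at most
$(m+1)/L\le3\gamma/2$. Pair each $x$ in the left half of $W$ with $x+w/2$. At
least $w/2-m$ pairs avoid the sample, and the total error on each such pair is
$Q_S[x]+1-Q_S[x+w/2]\ge1-3\gamma/2$. As $w>4m/\gamma$,
\[
\Loss_{D_W}(Q_S)\ge\Bigl(\frac12-\frac mw\Bigr)\Bigl(1-\frac{3\gamma}2\Bigr)
\ge\frac12-\frac{3\gamma}4-\frac mw>\frac12-\gamma .
\]
\qed

\subsubsection{Proof of Claim~\ref{cl:short}}

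Let $d=w/k$. Fix an index $j\le m$ and all the examples except the $j$-th. For
$t\in W$, let $S_t$ be the sample whose $j$-th point is $t$, labelled according
to $D_W$. Call $t$ \emph{cheap} if $S_t$ is spread, $\kl{Q_{S_t}}{P}<K$, and
$S_t$ has a jump $(z(t),t)$ of length at most $d$; fix one such $z(t)$. By a
union bound over $j$, it suffices to show that at most $w/(8m)$ points are cheap.

Sort the cheap points into groups according to
\[
\text{the type of $S_t$,}\qquad p=\lambda_{S_t}(t+1),\qquad
\text{the sign of $p-\lambda_{S_t}(z(t))$,}\qquad t\bmod(d+1).
\]
The $m-1$ fixed points and the threshold cut $W$ into at most $m+1$ intervals,
and the type is constant on each of them. Hence there are at most
$(m+1)\cdot L\cdot2\cdot(d+1)\le6mLd$ groups.

Suppose that some group contains points $t_1<\cdots<t_{2^b}$. Their samples have
the same type, so no fixed point lies between them. Let $1\le c<2^b$ and
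$z=z(t_{c+1})$. Since $t_{c+1}-t_c>d$, we have $t_c<z<t_{c+1}$. Now consider
$t\in\{t_1,\ldots,t_{2^b}\}$.
\begin{itemize}
\item If $t\le t_c$, then $z$ lies in the gap of $S_t$ just right of $t$, so
$\lambda_{S_t}(z)=p$.
\item If $t\ge t_{c+1}$, then $z$ lies in the gap of $S_t$ just left of $t$, and
the minimum of $z$ and the sample points does not depend on $t$. By \eqref{eq:H},
$\lambda_{S_t}(z)=\lambda_{S_{t_{c+1}}}(z)$. This differs from $p$ by at least
$2$, in a direction that is fixed by the group.
\end{itemize}
Levels that differ by at least $2$ come from probabilities that differ by at
least $1/L$. So these $2^b$ posteriors, in increasing or in decreasing order of
$t$, form a $(1/L)$-staircase. By Lemma~\ref{lem:avg}, one of them has divergence
at least $b/(2L^2)=K$ from $P$, a contradiction.

Thus every group has fewer than $2^b$ points, and at most $6mLd\,2^b=w/(8m)$
points are cheap. \qed

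\subsubsection{Proof of Claim~\ref{cl:mid}}

Draw $u_1,\ldots,u_m$ independently and uniformly from $(0,1]$, and give each
window $W$ the sample with points $x_j=a+\lceil wu_j\rceil$, where $y_j=-1$
exactly when $u_j\le1/2$. This sample has law $D_W^m$. Call $W$ \emph{bad} if its
sample $S$ is spread and $\ell(S)\in(w/k,w]$.

Fix the $u_j$'s. All the spread samples now have the same type, and therefore a
bad window can be recovered from its smallest sample point $s_1$. Indeed, $s_1$
determines $\ell(S)$ by \eqref{eq:ell}. This determines $w$, because $(1,k]$ and
$(k,k^2]$ are disjoint. Finally, $a=s_1-\lceil w\min_ju_j\rceil$. So at most
$N=3k^2$ of the $4k^2$ windows are bad.

Averaging over the $u_j$'s, some window is bad with probability at most $3/4$.
Its sample fails to be spread with probability at most
$\binom m2\cdot\frac3k<\frac1{16}$. This leaves probability at least $3/16$.
\qed

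\subsection{Proof of Lemma~\ref{lem:greedy}}

Let $n_1=N$ and $n_{r+1}=q^{n_r^r}$. We show by induction on $r$ that for every
$q$-coloring of the $r$-subsets of an ordered set of size $n_r$, there are $N$
points on which the color depends only on the minimum. This is trivial for $r=1$.

Given a coloring of $(r+1)$-subsets, put $t=n_r$ and $B=q^{t^{r-1}}$, and start
with a pool of all $n_{r+1}=B^t$ points. In step $i=1,\ldots,t$, remove the
smallest point $v_i$ from the pool. Classify each remaining point $y$ by the
colors of the sets $R\cup\{y\}$, where $R$ ranges over the $r$-subsets of
$\{v_1,\ldots,v_i\}$ that contain $v_i$, and keep only a largest class. There are
at most $B$ classes, so after step $i$ the pool has at least
$\lceil(B^{t-i+1}-1)/B\rceil=B^{t-i}$ points, and all $t$ steps can be carried
out. The color of an $(r+1)$-subset of $\{v_1,\ldots,v_t\}$ is now a function of
its $r$ smallest elements. Extend this function arbitrarily to all $r$-subsets of
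$\{v_1,\ldots,v_t\}$, and apply the induction hypothesis.

It remains to check that $n\ge n_{m+1}$. Let $T_1=4N\log q$ and
$T_{r+1}=2^{T_r}$, so that $n\ge T_{m+1}$ by assumption. It suffices to show that
$n_r^{r+2}\le T_r$ for all $r\ge2$. This holds with equality for $r=2$. For
$r\ge2$ we have $n_r\ge\max\{r+3,\log q\}$, so inductively
\[
\log\bigl(n_{r+1}^{r+3}\bigr)=(r+3)(\log q)\,n_r^r\le n_r^{r+2}\le T_r .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:avg}}

We use induction on $b$, the case $b=0$ being trivial. The averages
$\frac12(Q_{2i-1}+Q_{2i})$, for $i=1,\ldots,2^{b-1}$, form a $\delta$-staircase
with the points $z_2,z_4,\ldots$. So one of them, say $R=\frac12(Q+Q')$ with
$Q=Q_{2i-1}$ and $Q'=Q_{2i}$, satisfies $\kl{R}{P}\ge(b-1)\delta^2/2$. At the
point $z=z_{2i-1}$, both $Q[z]$ and $Q'[z]$ differ from $R[z]$ by at least
$\delta/2$. By Pinsker's inequality, $\kl{Q}{R}$ and $\kl{Q'}{R}$ are both at
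least $\delta^2/2$. Writing $\ln\frac QP=\ln\frac QR+\ln\frac RP$, and likewise
for $Q'$, we get
\[
\frac{\kl{Q}{P}+\kl{Q'}{P}}2
=\kl{R}{P}+\frac{\kl{Q}{R}+\kl{Q'}{R}}2\ge\frac{b\delta^2}2 .
\]
\qed

\section{Discussion}

The prior enters the proof only through Lemma~\ref{lem:avg}, and that lemma uses
only that $Q\mapsto\kl{Q}{P}$ is nonnegative and strongly convex in total
variation. Its linear dependence on $b$ cannot be improved, since any $2^b$
posteriors lie within divergence $b\ln2$ of their average.

The windows are needed only to obtain the exact form of $\Phi$. A reader who
wants just Corollary~\ref{cor:main} may use Ramsey's theorem to make $X$
monochromatic. The level is then constant on $G_0$ as well, so
$\ell(S)\in\{1,\infty\}$, and Claims~\ref{cl:long} and~\ref{cl:short} finish the
proof on any window.

Our argument does not change the number of logarithms in the bound, which for
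fixed $m$ and $\gamma$ is of order $\log^{(m+1)}(n)$. Of these logarithms, $m$
come from Lemma~\ref{lem:greedy} and one from Lemma~\ref{lem:avg}. We do not know
how many are necessary.

\begin{thebibliography}{9}

\bibitem{ALMM}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran.
Private PAC learning implies finite Littlestone dimension.
In \emph{STOC}, 2019. arXiv:1806.00949.

\bibitem{BMNSY}
R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer, and A.~Yehudayoff.
Learners that use little information.
In \emph{ALT}, 2018. arXiv:1710.05233.

\bibitem{DS}
P.~Dharangutte and A.~Sanyal.
New lower bounds for private PAC learning.
arXiv:2610.41980, 2026.

\bibitem{ER}
P.~Erd\H{o}s and R.~Rado.
Combinatorial theorems on classifications of subsets of a given set.
\emph{Proc.\ London Math.\ Soc.} (3), 2:417--439, 1952.

\bibitem{GSZ}
P.~Gr\"unwald, T.~Steinke, and L.~Zakynthinou.
PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that
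handle general VC classes.
In \emph{COLT}, 2021. arXiv:2106.09683.

\bibitem{James}
R.~C. James.
Some self-dual properties of normed linear spaces.
In \emph{Symposium on Infinite-Dimensional Topology}, Annals of Mathematics
Studies 69, pages 159--175, 1972.

\bibitem{LM}
R.~Livni and S.~Moran.
A limitation of the PAC-Bayes framework.
In \emph{NeurIPS}, 2020. Statement numbers refer to the arXiv version.

\bibitem{mcallester}
D.~A. McAllester.
PAC-Bayesian model averaging.
In \emph{COLT}, 1999.

\bibitem{zoo}
S.~Moran, H.~Schefler, and J.~Shafer.
The Bayesian stability zoo.
In \emph{NeurIPS}, 2023. arXiv:2310.18428.

\end{thebibliography}
\end{document}
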